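# On the Limits of Statistical Consistency for Synthetic Over-Sampling under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding and class balancing are known to be consistent for the arithmetic mean of the true positive and true negative rates (AM). The experiments accompanying those results show the same convergence for regularized risk minimization after SMOTE over-sampling. We determine how far the theory extends to this method. Take a smooth kernel, such as the Gaussian, on a cube of dimension $d\ge4$, a convex calibrated margin loss, $k=o(n)$ neighbors, and regularization $\lambda_n\to0$. We prove that SMOTE is AM-consistent for all imbalanced distributions if and only if $\liminf\lambda_n(n/k)^{2/(d-1)}>0$. Class balancing needs only $n\lambda_n\to\infty$.

For data on a sphere with bounded minority density, we find a second transition at $\lambda_n\asymp(k/n)^{4/(d-1)}$. Below it, if $n\lambda_n\to\infty$ and the loss vanishes at infinity, SMOTE converges to the classifier that ignores the imbalance. Finally, for the logistic, hinge and squared hinge losses and fixed $k$, we construct a sequence of problems on which SMOTE with $n$ examples fails for every regularization parameter, while balancing succeeds with slightly more than $n^{2/(d-1)}$ examples.

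## 1. Introduction

When one class is rare, a classifier can be accurate without ever detecting it. A common remedy is to evaluate classifiers by the AM measure, which gives the two classes equal weight. Menon et al. (2013) gave conditions for AM-consistency of two kernel methods: a plug-in rule with an empirical threshold, and empirically balanced empirical risk minimization (ERM).

Their experiments also include ERM on a sample enlarged by SMOTE (Chawla et al., 2002), which places synthetic minority examples on segments between neighboring real ones. With a linear kernel, Gaussian data in dimension 10, and $\lambda_n=1/\sqrt n$, its AM-regret too was seen to vanish. The segments shrink as the sample grows, so one might expect the consistency theorems to extend to SMOTE.

We show that they extend only under a restriction on $\lambda_n$ that becomes more severe with the dimension, and we identify that restriction exactly (Table 1). The failure can be total on simple data. Keep $d=10$, $\lambda_n=1/\sqrt n$ and the logistic loss, but use a Gaussian kernel and feature vectors of constant length. There is then a distribution with 1% positives on which the AM of balanced ERM tends to $0.99$ and that of SMOTE tends to $0.5$. We also prove a finite-sample separation that survives optimal tuning of $\lambda$.

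*Table 1.* Results for the losses and kernels of Section 2.2, with $\lambda_n\to0$, $n\lambda_n\to\infty$ and $r_n=(k/n)^{1/(d-1)}$. On the sphere, the minority density is bounded. The last row needs a loss that vanishes at infinity.

| Method and data | Result | For $\lambda_n=n^{-1/2}$, $k$ fixed |
|---|---|---|
| Balanced ERM, all distributions | consistent | every $d$ |
| SMOTE, all distributions, $d\ge4$ | consistent iff $\liminf\lambda_n/r_n^2>0$ | only $d=4,5$ |
| SMOTE, sphere | consistent if $\lambda_n/r_n^4\to\infty$ | $2\le d\le8$ |
| SMOTE, sphere | ignores the imbalance if $\lambda_n/r_n^4\to0$ | $d\ge10$ |

The closest earlier result is due to Ahmad et al. (2025). For bounded $L$-Lipschitz loss classes, and under a lower bound on the minority mass of balls, they bound the excess balanced risk of SMOTE with an extra term of order $L(k/n)^{1/d}$, up to logarithms. With $L\asymp\lambda_n^{-1/2}$, this term vanishes only if $\lambda_n\gg(k/n)^{2/d}$. Xia & Klusowski (2026) obtain an upper bound with the same exponent $1/d$. Our condition is weaker, is distribution-free, and is also necessary.

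In other work, Sakho et al. (2026) prove that synthetic points converge in law to the minority class. Lyu et al. (2025) quantify and correct the bias of the synthetic loss, and Ma et al. (2026) study when augmentation helps. SMOTE has also been observed to be ill-suited to manifold data (Bellinger et al., 2018) and to have little effect on many classifiers in very high dimension (Blagus & Lusa, 2013). We know of no earlier inconsistency theorem for regularized kernel ERM after SMOTE.

We draw on calibration (Bartlett et al., 2006), the standard consistency argument for kernel methods (Steinwart, 2005), the cone argument of Stone (1977), and the device of defeating a rule at a sparse sequence of sample sizes (see Devroye et al., 1996). The exponent comes from a covering lemma for the steep part of a level band, an elementary relative of the estimates of Yomdin (1983). The matching constructions rest on the asymmetry of the nearest neighbor relation.

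After the background in Section 2, we prove the covering lemma in Section 3. Sections 4, 5 and 6 treat universal consistency, spherical data and optimal tuning.

## 2. Preliminaries and Background

### 2.1. Problem Setup and Notation

Let $\mathcal X=[0,1]^d$ with $d\ge2$; other cubes follow by rescaling. The sample $S$ consists of $n$ iid draws from a distribution $D$ on $\mathcal X\times\{\pm1\}$, of which $n_+$ are positive and $n_-$ negative. Write $P_\pm$ for the class-conditional laws, $\eta(x)=\mathbf P(y=1\mid x)$, and
$$p=\mathbf P(y=1)\in(0,\tfrac12),\qquad \theta=\frac p{1-p}<1 .$$

For a classifier $h$, let $\mathrm{AM}_D[h]=\frac12\big(P_+(h=1)+P_-(h=-1)\big)$. Let $D^{\rm bal}$ have the same class-conditional laws as $D$ and equal priors. The AM-regret is the 0-1 regret under $D^{\rm bal}$ (Menon et al., 2013, Proposition 1). With $\mathrm{sign}(0)=-1$, this gives
$$\mathrm{regret}^{\rm AM}_D[h]=\tfrac12\,|P_+-P_-|\big(\{h\ne\mathrm{sign}(\eta-p)\}\big).\tag{1}$$

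An algorithm is *AM-consistent for $D$* if its regret tends to zero in probability. It is *universally AM-consistent* if this holds for every $D$ with $0<p<\frac12$. Constants $C$ may change from line to line and do not depend on $n$.

### 2.2. Loss Functions and Kernels

**Losses.** We use losses $\phi(yf(x))$, where $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $\kappa=-\phi'(0)>0$. This covers the five losses considered by Menon et al.: logistic, exponential, square, squared hinge and hinge. We call $\phi$ *vanishing* if $\phi(t)\to0$ as $t\to\infty$, in which case it is nonincreasing. Of the five, only the square loss is not vanishing.

Write $\mathrm{er}^\phi_D[f]=\mathbf E\,\phi(yf(x))$. We use the following consequence of Bartlett et al. (2006, Theorems 1 and 2), and refer to it as *calibration*. For each $\epsilon>0$ there is $\epsilon'>0$ such that, under any distribution, a $\phi$-regret of $f$ below $\epsilon'$ implies a 0-1 regret of $\mathrm{sign}(f)$ below $\epsilon$.

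Let $t^B$ denote $t$ clipped to $[-B,B]$. Convexity and nonnegativity give
$$\phi(t^B)\le\phi(t)+\epsilon_B,\qquad \epsilon_B:=\phi(B)-\inf_{t\ge B}\phi(t)\to0\quad(B\to\infty).\tag{2}$$

**Kernels.** Let $\mathcal F$ be the reproducing kernel Hilbert space of a fixed kernel $K$, with norm $\|\cdot\|$. The following is assumed throughout.

**Assumption K.**

1. *Every $f\in\mathcal F$ is continuously differentiable, and $|f|$, $|\nabla f|$ and the Lipschitz constant of $\nabla f$ are at most $C_K\|f\|$.*
2. *There is a function $W>0$ whose product with every polynomial belongs to $\mathcal F$.*

This holds for Gaussian kernels, with $W=K(0,\cdot)$, and for Matérn kernels of Sobolev order greater than $d/2+2$, with $W=1$. Part 2 makes $\mathcal F$ dense in $C(\mathcal X)$. Together with (2), it shows that the infimum of the $\phi$-error over $\mathcal F$ is the optimal $\phi$-error.

Suppose $f$ minimizes a weighted average of losses plus $\lambda\|f\|^2$. Comparing with $0$, and using $\phi(t)\ge\phi(0)-\kappa t$, gives
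$$\|f\|\le\sqrt{\phi(0)/\lambda},\qquad \lambda\|f\|\le\kappa C_K.\tag{3}$$
Put $R_n=\sqrt{\phi(0)/\lambda_n}$. For a fixed Lipschitz function $\Psi$ and iid points $z_1,\dots,z_N$ from any law on $\mathcal X$, symmetrization and contraction (Bartlett & Mendelson, 2002) give
$$\mathbf E\sup_{\|f\|\le R}\Big|\frac1N\sum_i\Psi(f(z_i))-\mathbf E\,\Psi(f(z_1))\Big|\le\frac{CR}{\sqrt N}.\tag{4}$$

### 2.3. Balancing and Over-Sampling

Balanced ERM minimizes the mean of the two class-wise average losses plus $\lambda_n\|f\|^2$. Algorithm 1 is its counterpart based on SMOTE. We assume $1\le k=k_n=o(n)$ and set
$$r_n=(k/n)^{1/(d-1)}.$$
The event $k<n_+<n_-$ has probability tending to one, and the output elsewhere may be arbitrary.

> **Algorithm 1** ERM after SMOTE
>
> 1. **Input:** sample $S$, number of neighbors $k$, parameter $\lambda_n>0$.
> 2. Join each positive example by a directed *edge* to each of its $k$ nearest other positive examples, breaking ties arbitrarily.
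> 3. Independently, $n_--n_+$ times, draw a uniform edge $(x,x')$ and a uniform $U\in[0,1]$, and add the example $((1-U)x+Ux',\,1)$. Call the enlarged sample $\tilde S$, and write $\hat{\mathbf E}$ for averages over it.
> 4. Let $f_S=\arg\min_{f\in\mathcal F}\ \hat{\mathbf E}\,\phi(yf(x))+\lambda_n\|f\|^2$.
> 5. **Output:** $h_S=\mathrm{sign}(f_S)$.

Negatives, real positives and synthetic positives make up fractions of $\tilde S$ tending to $\frac12$, $\frac\theta2$ and $\frac{1-\theta}2$. There are $n_+k$ edges, and they satisfy two deterministic bounds.

**(E1)** *At most $k^2$ edges longer than $r$ start in a set of diameter at most $r$.* Indeed, if the set holds more than $k$ positives, no such edge starts there.

**(E2)** *At most $C_dk$ edges of nonzero length end at a given example $x'$.* Following Stone (1977), cover space by $C_d$ cones at $x'$, each of angular diameter less than $\pi/3$. Among $k+1$ examples in one cone, none located at $x'$, a farthest one is strictly closer to the other $k$ than to $x'$. It therefore has no edge to $x'$.

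## 3. Covering Lemma

We first reduce consistency to a geometric question. Call a segment *$(\epsilon,B)$-steep* for $f$ if the oscillation of $f^B$ on it exceeds $\epsilon$. Let $\mathrm{st}_{\epsilon,B}(f)$ be the fraction of edges that are steep. Part (a) below is standard and is recorded for comparison.

**Proposition 1.** *Let $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

*(a) Balanced ERM is universally AM-consistent.*

*(b) Algorithm 1 is AM-consistent for $D$ if, for all $\epsilon,B>0$,*
$$\sup_{\|f\|\le R_n}\mathrm{st}_{\epsilon,B}(f)\xrightarrow{P}0.\tag{5}$$

*Proof.* Fix $B$. By (4), each class-wise average of $\phi(yf^B)$ over $S$ converges to its expectation, uniformly over $\|f\|\le R_n$.

By (4) conditionally on $S$, the average over synthetic points is uniformly close to its conditional mean. The start of a uniform edge is a uniform positive example. Hence that mean is within $C_B(\epsilon+\mathrm{st}_{\epsilon,B}(f))$ of the average over real positives, for every $\epsilon$.

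Thus, in both (a) and (b), the training loss of $f^B$ converges uniformly to $\mathrm{er}^\phi_{D^{\rm bal}}[f^B]$. For fixed $g\in\mathcal F$ and $B\ge\sup|g|$, optimality and (2) yield
$$\mathrm{er}^\phi_{D^{\rm bal}}[f_S^B]\le \mathrm{er}^\phi_{D^{\rm bal}}[g]+\lambda_n\|g\|^2+\epsilon_B+o_P(1).\tag{6}$$
Take $g$ nearly optimal and $B$ large. Clipping preserves signs, so calibration finishes the proof. □

A smooth function can be steep on a short segment only near a piece of hypersurface. The next lemma makes this quantitative.

**Lemma 2 (Covering Lemma).** *Let $1\le q\le d$, and let $F:[0,1]^q\to\mathbb R$ have a gradient that is bounded by $R$ and $R$-Lipschitz. For $0<r\le2\sqrt d$, the union of all $(\epsilon,B)$-steep segments of length at most $r$ can be covered by $CRr^{2-q}$ sets of diameter at most $r/2$. Here $C$ depends only on $\epsilon,B,d$.*

*Proof.* Each such segment meets
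$$Z=\{z:|F(z)|\le B,\ |\nabla F(z)|\ge\epsilon/r\},$$
so it suffices to cover $Z$ by $CRr^{2-q}$ sets of diameter $Cr$. We may assume $Z\neq\emptyset$. Then $s:=\epsilon/(2qrR)\le\frac12$, and it suffices to use $Cr^{1-q}/s$ sets.

If $s<r$, cover the whole cube by $Cr^{-q}$ sets. Otherwise divide it into $O(s^{-q})$ cubes of side at most $s$. Consider one that contains some $z\in Z$, and let $\Gamma=|\nabla F(z)|\ge\epsilon/r$. On this cube the gradient varies by at most $R\sqrt q\,s\le\Gamma/(2\sqrt q)$. Hence, throughout the cube, $|\nabla F|\le2\Gamma$ and $|\partial_iF|\ge\Gamma/(2\sqrt q)$ for some fixed $i$.

Divide the cube into $O((s/r)^{q-1})$ columns of width at most $r$, parallel to the $i$th axis. If $u,u'\in Z$ lie in one column, then
$$|u_i-u_i'|\le\frac{2\sqrt q}{\Gamma}\big(2B+2\Gamma\sqrt q\,r\big)\le Cr.$$
One set per column suffices, for a total of $O(s^{-q}(s/r)^{q-1})=O(r^{1-q}/s)$. □

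## 4. Universal Consistency of ERM after SMOTE

**Theorem 3 (Exact condition for universal consistency).** *Let $d\ge4$ and $\lambda_n\to0$, with $\phi$, $K$ and $k$ as in Section 2. Algorithm 1 is universally AM-consistent if and only if*
$$\liminf_{n\to\infty}\ \lambda_n\,(n/k)^{2/(d-1)}>0.\tag{7}$$
*If (7) fails, then for every $p\in(0,\frac12)$ there are a distribution $D$ with this prior and a constant $c>0$ such that $\mathbf P(\mathrm{regret}_D^{\rm AM}[h_S]\ge c)\ge0.9$ for infinitely many $n$.*

In the counterexample, $\eta$ takes two values, both different from $p$. It therefore satisfies the continuity condition (Assumption A) of Menon et al. (2013).

Three lemmas are needed. The first gives sufficiency, including the boundary case $\lambda_n\asymp r_n^2$.

**Lemma 4.** *Let $d\ge3$. For every $D$ and all $A,\epsilon,B>0$,*
$$\sup_{\|f\|\le A/r_n}\mathrm{st}_{\epsilon,B}(f)\xrightarrow{P}0.$$

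*Proof.* Work on the event $n_+\ge pn/2$, and fix a large $L$.

*Long edges.* By Lemma 2 and (E1), at most $Ck^2r_n^{-1}r^{2-d}$ steep edges have length in $(r/2,r]$. Sum over $r=2^jLr_n$, $j\ge1$, and divide by $n_+k$. The fraction of edges that are steep and longer than $Lr_n$ is at most
$$C\frac kn\,r_n^{1-d}L^{2-d}=CL^{2-d},$$
with $C$ independent of $L$.

*Short edges.* Fix $\alpha>0$. The closure $\mathcal G$ of $\{g:\|g\|\le A\}$ in $C^1(\mathcal X)$ is compact by the Arzelà–Ascoli theorem, and its elements have $C_KA$-Lipschitz gradients. For each $g\in\mathcal G$, choose $0<s_g<\epsilon/(2L)$ so that
$$E_g=\{x:0<|g(x)|\le2s_g\}\quad\text{satisfies}\quad P_+(E_g)\le\alpha.$$
Finitely many of the $C^1$-balls with center $g$ and radius $s_g$ cover $\mathcal G$. With probability tending to one, each of the corresponding sets $E_g$ holds at most $2\alpha n_+$ positives.

Let $r_nf$ lie in the ball around $g$, and consider a steep edge of length at most $Lr_n$. It contains a point where $|f|\le B$, so $|r_nf|=O(r_n)$ along it. For large $n$, uniformly in $f$, both endpoints therefore satisfy $|g|\le2s_g$.

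Suppose $g$ vanished at both endpoints. By Rolle's theorem, its derivative in the unit direction of the edge would be $O(r_n)$ along the edge. That of $r_nf$ would then be at most $s_g+O(r_n)<\epsilon/L$ in absolute value. So $f$ would oscillate by at most $\epsilon$, a contradiction.

Hence the edge has an endpoint in $E_g$. By (E2), such edges form a fraction at most $2(1+C_d)\alpha$. Both $L$ and $\alpha$ were arbitrary. □

For necessity we use a consequence of optimality. Roughly, $f_S$ cannot be nonnegative on a region in which negatives outweigh positives, if the region is marked out by a function that is cheap to subtract. Write $g_+=\max(g,0)$.

**Lemma 5.** *For every $\epsilon\in(0,1)$ there are $\alpha,\gamma>0$, depending only on $\epsilon$ and $\phi$, with the following property. Let $f$ minimize $\hat{\mathbf E}\phi(yf)+\lambda\|f\|^2$ for some $\lambda>0$, and let $g\in\mathcal F$ satisfy:*

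1. *$0\le g\le2$ on $\tilde S$, where for nonincreasing $\phi$ the lower bound is required only at negative examples;*
2. *$\lambda\langle f,g\rangle\ge-\gamma$;*
3. *at most a fraction $\alpha$ of $\tilde S$ has both $g>0$ and $f<-\gamma$.*

*Then $\hat{\mathbf E}[y\,g_+]\ge-\epsilon$. If $\phi(t)=O(1+t^2)$, one can take $\alpha\ge c_\phi\epsilon^2$ with $c_\phi>0$.*

*Proof.* Put $\psi_i(t)=\phi(y_it)$, and let $f_i,g_i$ be the values at the $i$th example. By optimality there are subgradients $s_i\in\partial\psi_i(f_i)$ with $\hat{\mathbf E}[s\,u]+2\lambda\langle f,u\rangle=0$ for all $u\in\mathcal F$. Taking $u=g+\sigma f$ with $\sigma>0$ gives
$$\hat{\mathbf E}[s(g+\sigma f)]\le2\gamma.$$

We bound each term from below. Convexity gives $s_if_i\ge-\phi(0)$. Let $\omega(\gamma)$ be the largest distance from $\phi'(0)$ of a subgradient of $\phi$ on $[-\gamma,\gamma]$; it tends to $0$ with $\gamma$. Let $\Phi_\sigma=\sigma\max_{|t|\le2/\sigma}\phi(t)$.

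- If $g_i\le0$, condition 1 gives $s_ig_i\ge0$, so the term is at least $-\sigma\phi(0)$.
- If $g_i>0$ and $f_i\ge-\gamma$, monotonicity of subgradients gives $s_i\ge-\kappa y_i-\omega(\gamma)$. The term is at least $-\kappa y_ig_i-2\omega(\gamma)-\sigma\phi(0)$.
- Otherwise, the term equals $\sigma s_i(f_i+g_i/\sigma)\ge-\sigma\psi_i(-g_i/\sigma)\ge-\Phi_\sigma$.

Averaging,
$$-\kappa\,\hat{\mathbf E}[y\,g_+]\le\sigma\phi(0)+\alpha(\Phi_\sigma+2\kappa)+\big(2\gamma+2\omega(\gamma)\big).$$
Choose $\sigma$ and then $\alpha$ so that the first two summands equal $\kappa\epsilon/3$. Choose $\gamma$ so that the third is no larger. Under quadratic growth, $\Phi_\sigma=O(1/\epsilon)$, which gives the last claim. □

**Arrays.** Fix $H\ge4$ and put $\beta=H^{-2}$. At sample size $n$, an *array* of mass $\mu$, gap $\delta$ and base $\{x_d=a\}$ is built as follows. Let $M=\lfloor pn\mu/(Hk)\rfloor$, assumed to be at least $1$. Choose $M$ points $u_i$ of a grid of spacing $5\delta$ in the base, inside a $(d-1)$-cube of side $5\delta M^{1/(d-1)}\le5\delta/r_n$.

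Put mass $\beta\mu/M$ at the *light* site $u_i$ and mass $(1-\beta)\mu/M$ at the *heavy* site $u_i+\delta e_d$. These two sites form a *pair*. We allow a site to be a closed ball of radius $\rho\le\delta/10$ about its center, with its mass spread arbitrarily. Each pair receives between $Hk$ and $2Hk$ positives in expectation.

An edge starting in a pair is *stray* if the heavy site of that pair holds fewer than $k$ positives other than the starting point. An edge is *lazy* if both endpoints lie in one light site. Distances are at most $0.2\delta$ within a site, between $0.8\delta$ and $1.2\delta$ across a pair, and at least $4.8\delta$ between pairs. Hence, in the setting of the next lemma, *every other edge starting in a pair ends in the heavy site of that pair*. In this way SMOTE drains weight from the light sites.

**Lemma 6.** *Fix $p$ and $H$, and consider a sequence of problems with $n\to\infty$ and $\delta\to0$. Suppose that:*

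- *$P_+$ has $o(n/k)$ components, each an array of gap $\delta$ or a single atom;*
- *the diameter of each component is less than its distance to the others;*
- *with probability tending to one, every component holds more than $k$ positives;*
- *$P_-(s)\le P_+(s)$ for every site $s$.*

*Then, with probability at least $0.91-o(1)$, the following hold.*

*(a) No edge joins two components. The fractions of synthetic points drawn from stray and from lazy edges are at most $50e^{-H/16}$ and $100\beta/H$, respectively.*

*(b) For every family of sites, of total $P_+$-mass $v$ say, at most a fraction $C\sqrt v$ of $\tilde S$ consists of real points in these sites or of synthetic points whose edge has an endpoint in them.*

*(c) Only a fraction $o(1)$ of the synthetic points comes from edges longer than $\delta^{2/3}$.*

*Proof.* (a) The first claim follows from the hypotheses. Condition on one example being positive and lying in a given site. The number of other positives in the heavy site of its pair is binomial with mean at least $Hk/2\ge2k$. By Chernoff's bound, it is below $k$ with probability at most $e^{-H/16}$. The expected number of other positives in the light site is at most $2k/H$.

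The expected numbers of stray and lazy edges are therefore at most $pnk\,e^{-H/16}$ and $pnk\cdot2\beta/H$. With probability at least $0.92$, neither exceeds 25 times its bound. Now use $n_+/n\to p$ and the law of large numbers for the synthetic draws.

(b) Let $N_s$ count the points of $\tilde S$ attached to the site $s$ in the sense of (b), and let $\pi_s=P_+(s)$, so that $n\pi_s\ge1/H$. The real count is binomial with mean at most $n\pi_s$. Given $S$, the synthetic count is binomial, and on the event $n_+\ge pn/2$ its mean is at most $C$ times the real count, by (E2).

Restricted to this event, $\mathbf EN_s^2\le C(n\pi_s)^2$. By Markov's inequality, $\sum_sN_s^2/\pi_s\le Cn^2$ with probability at least $0.99-o(1)$. Cauchy–Schwarz then gives (b) for all families at once.

(c) An array of $M$ pairs is covered by $C(1+M\delta^{(d-1)/3})$ sets of diameter at most $\delta^{2/3}$. So the support of $P_+$ is covered by $o(n/k)$ such sets, and (E1) applies. □

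Call a site *wrong* for $f$ if $f\le0$ throughout it, and let $v(f)$ be the $P_+$-mass of the wrong sites. Consider any site that is not wrong, or any edge of length at most $\delta^{2/3}$ with both endpoints in such sites. On it, Assumption K gives
$$f\ge-C\|f\|(\rho+\delta^{4/3}).\tag{8}$$
By (b) and (c), the real and synthetic points of the arrays that violate (8) make up at most a fraction $C\sqrt{v(f)}+o(1)$ of $\tilde S$, simultaneously for all $f$.

*Proof of Theorem 3.* If (7) holds, then $R_n=O(1/r_n)$, and $n\lambda_n\to\infty$ because $d\ge4$. Lemma 4 and Proposition 1 give consistency.

Now suppose that $\lambda_n/r_n^2\to0$ along an infinite set $\mathcal N$. Fix $H=1600$. We build a measure that consists of arrays at infinitely many sample sizes.

*The measure.* Let $\nu_0$ be the unit mass at the center of $\mathcal X$, and let $\rho_0=\frac14$. At stage $j\ge1$ we have a measure $\nu_{j-1}$ with finitely many atoms, at least $10\rho_{j-1}$ apart.

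Choose $G_j$, equal to $W$ times a polynomial, with $|G_j-1|\le1/j$ on $\mathcal X$. Choose a polynomial $\Pi_j$ in the variable $x_d$ with $\Pi_j(0)=0$, and with $\Pi_j(a_d)=0$ and $\Pi_j'(a_d)=1$ for every atom $a$. Set
$$L_j=j\big(1+\|G_j\|+\|G_j\Pi_j\|\big),\qquad\delta=L_j\sqrt{\lambda_n}.$$
As $n\to\infty$ in $\mathcal N$, both $\delta$ and $\delta/r_n$ tend to zero. Choose $n=n_j\in\mathcal N$, larger than the earlier sample sizes, such that:

- for each atom $a$, an array of mass $\nu_{j-1}(\{a\})$, gap $\delta$ and base $\{x_d=a_d\}$ fits within distance $\rho_{j-1}/2$ of $a$;
- with probability at least $1-1/j$, each of these masses receives more than $k$ positives;
- there are at most $n/(jk)$ atoms, $L_j\delta^{1/3}\le1/j$, and $\delta\max_{[0,1]}|\Pi_j''|\le1/(2j)$.

Let $\nu_j$ be the sum of these arrays, with point sites, and put $\rho_j=\sqrt{\lambda_{n_j}}/(10j)$. The atoms of $\nu_j$ are at least $\delta\ge10\rho_j$ apart. The closed $\rho_j$-ball about each of them lies in the $\rho_{j-1}$-ball about its parent.

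Hence $\nu_j$ converges weakly to a measure $\nu$ that gives each such ball the mass of its center. For every $j$, the measure $\nu$ is thus a sum of arrays at sample size $n_j$, with sites of radius $\rho_j$. Define $D$ by
$$P_+=\nu,\qquad P_-=(1-\epsilon_0)\nu+\epsilon_0\cdot(\text{unit mass at }0).$$
Here $\epsilon_0=\min\{\alpha/2,(1-\theta)/8\}$, and $\alpha,\gamma$ come from Lemma 5 with $\epsilon=(1-\theta)\beta/10$. Lemma 6 applies along $(n_j)$. We work on its event, and $o(1)$ refers to $j\to\infty$.

*The test function.* Let
$$g=G_j\cdot\big(1+1/j-\Pi_j(x_d)/\delta\big).$$
Then $\sqrt{\lambda_{n_j}}\|g\|\to0$, so $\lambda_{n_j}\langle f_S,g\rangle\to0$ by (3).

Every point of $\tilde S$ other than $0$ lies in the convex hull of an array. There $t=(x_d-a_d)/\delta$ lies in $[-\frac1{10j},1+\frac1{10j}]$, and $|\Pi_j/\delta-t|\le\frac1{2j}$ by Taylor's theorem. Thus $g=1-t+o(1)$ on the hulls, and $0\le g\le2$ on all of $\tilde S$ for large $j$.

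With probability tending to one, the average of $g$ is at least $(1-\epsilon_0)\beta-o(1)$ over the negatives and is $\beta+o(1)$ over the real positives. For the synthetic average there are three contributions:

- edges from a light site to its heavy site contribute at most $\beta/2+o(1)$;
- edges inside a heavy site contribute $o(1)$;
- stray and lazy edges contribute at most $\beta/8$.

Therefore
$$\hat{\mathbf E}[yg]\le\frac\beta2\Big(\theta+\frac58(1-\theta)-(1-\epsilon_0)\Big)+o(1)\le-\frac{(1-\theta)\beta}8+o(1).$$

*The regret.* For large $j$, condition 3 of Lemma 5 must fail. So $f_S<-\gamma$ on more than a fraction $\alpha$ of $\tilde S$. The point $0$ accounts for less than $\alpha/2$. By (3), the right side of (8) is at least $-C(1/j+L_j\delta^{1/3})$, which tends to zero.

It follows that $C\sqrt{v(f_S)}+o(1)\ge\alpha/2$. By (1), the AM-regret is at least $\epsilon_0v(f_S)/2$, and this is bounded away from zero. □

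## 5. Consistency and Collapse on a Sphere

The distribution above is tailored to the sequence $\lambda_n$. At a smaller $\lambda_n$, a much stronger failure occurs for ordinary distributions of feature vectors normalized to constant length. Synthetic points fall strictly inside the sphere, where the learner can fit them without changing its predictions on real data.

**Theorem 7 (Transition on a sphere).** *Let $P_+$ and $P_-$ be supported on a $(d-1)$-dimensional sphere $\Sigma\subset\mathcal X$, and let $P_+$ have a bounded density with respect to surface measure. Let $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

*(a) If $\lambda_n(n/k)^{4/(d-1)}\to\infty$, then Algorithm 1 is AM-consistent for $D$.*

*(b) If $\lambda_n(n/k)^{4/(d-1)}\to0$ and $\phi$ is vanishing, then the ordinary 0-1 regret of $h_S$ under $D$ tends to zero in probability. In particular, if $\eta<\frac12$ almost surely, then $\mathrm{AM}_D[h_S]\xrightarrow{P}\frac12$.*

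*Proof.* Most edges have length of order $r_n$. Indeed, the expected number of ordered pairs of positives within distance $r_n/L$ is at most $CnkL^{1-d}$. Also, $\Sigma$ is covered by $C(n/k)L^{1-d}$ sets of diameter at most $Lr_n$ for large $n$, so (E1) bounds the number of longer edges. Taking $L$ large therefore makes the fraction of edges with length outside $(r_n/L,Lr_n]$ arbitrarily small, with probability arbitrarily close to one.

(a) Here $R_nr_n^2\to0$. Fix $L$. Cover $\Sigma$ by finitely many smooth bi-Lipschitz charts $\chi:[0,1]^{d-1}\to\Sigma$, so that any two sufficiently close points share a chart.

Consider an edge from $\chi(u)$ to $\chi(u')$ of length at most $Lr_n$. At corresponding parameter values, it stays within $O(r_n^2)$ of the image of $[u,u']$. The values of $f$ on the two curves thus differ by $O(R_nr_n^2)=o(1)$, uniformly over $\|f\|\le R_n$. So if the edge is $(\epsilon,B)$-steep for $f$, then for large $n$ the segment $[u,u']$ is $(\epsilon/2,B)$-steep for $f\circ\chi$.

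Apply Lemma 2 with $q=d-1$ and subdivide the resulting sets. The starting points of these edges are covered by $O(R_nr_n^{3-d})$ sets of diameter at most $r_n/L$. By (E1), the steep edges with length in $(r_n/L,Lr_n]$ form a fraction
$$O\Big(\frac kn R_nr_n^{3-d}\Big)=O(R_nr_n^2)\to0.$$
This proves (5), and Proposition 1 applies.

(b) Let $\Sigma$ have center $o$ and radius $\varrho$, and put
$$G(x)=W(x)\big(\varrho^2-|x-o|^2\big)\in\mathcal F.$$
Then $G=0$ at every real example. At a synthetic point $z=(1-U)x+Ux'$,
$$G(z)=W(z)\,U(1-U)\,|x-x'|^2.$$
Let $t_n=r_n^{-1}\lambda_n^{-1/4}$, so that $t_nr_n^2\to\infty$ and $\lambda_nt_n^2\to0$.

For fixed $g\in\mathcal F$, consider the competitor $g+t_nG$. Its penalty tends to zero, and it agrees with $g$ on the real examples. At a random synthetic point its value tends to $+\infty$ in probability, and its loss is at most $\phi(-\sup|g|)$. Its average synthetic loss therefore tends to zero in probability.

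Compare $f_S$ with this competitor, and discard the nonnegative synthetic loss of $f_S$. The ratio $n/|\tilde S|$ has a positive limit, so (2) and (4) give
$$\mathrm{er}^\phi_D[f_S^B]\le\mathrm{er}^\phi_D[g]+\epsilon_B+o_P(1).$$
This is (6) with $D$ in place of $D^{\rm bal}$, and calibration proves the first claim.

If $\eta<\frac12$ almost surely, the 0-1 regret is $\mathbf E[(1-2\eta)\mathbf 1(h_S=1)]$. Both $P_+(h_S=1)$ and $P_-(h_S=1)$ then tend to zero in probability. □

**Example.** Let $P_-$ be uniform on $\Sigma$, and let $P_+$ be uniform on a cap holding a fraction $2p$ of its area. Then $\eta=1/(3-2p)\in(p,\frac12)$ on the cap and $\eta=0$ elsewhere, so the optimal AM is $1-p$. Take $k$ fixed, $\lambda_n=1/\sqrt n$, a vanishing loss and $d\ge10$. Balanced ERM attains $1-p$ in the limit, whereas SMOTE attains $\frac12$.

## 6. A Lower Bound under Optimal Tuning

In practice $\lambda$ is often chosen by cross-validation. The next result applies to every way of choosing it. Its distribution varies with $n$, so it is a lower bound on finite-sample performance and does not assert that cross-validation is inconsistent.

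**Theorem 8 (Failure for all regularization parameters).** *Let $\phi$ be nonincreasing with $\phi(t)=O(1+t^2)$, as are the logistic, hinge and squared hinge losses. Fix $p\in(0,\frac12)$. There are $c>0$ and finitely supported distributions $D_n$ with prior $p$ such that:*

*(a) If $N_n/(n/k)^{2/(d-1)}\to\infty$, then balanced ERM on $N_n$ examples from $D_n$, with $\lambda=r_n/\sqrt{N_n}$, has AM-regret tending to zero in probability.*

*(b) For all large $n$, with probability at least $0.9$, Algorithm 1 on $n$ examples from $D_n$ has AM-regret at least $c$ simultaneously for all $\lambda>0$.*

For $d=21$ and fixed $k$, for instance, balancing succeeds with $n^{1/10}\log n$ examples on a problem where optimally tuned SMOTE fails with $n$.

*Proof.* We combine an array, which defeats small $\lambda$, with two nearby atoms of opposite labels, which defeat all other $\lambda$.

*The distribution.* Choose interior points $o,b$ with $o_d\ne b_d$, close enough that $K(o,b)>0$, and named so that $K(o,o)\le K(b,b)$. Since $\mathcal F$ is dense in $C(\mathcal X)$, the functions $K(o,\cdot)$ and $K(b,\cdot)$ are linearly independent. Hence $K(o,b)<K(b,b)$. There are therefore $c_1\in(0,1)$ and a closed ball $V\subset\mathcal X$ about $o$, of radius at most $|o-b|/10$, on which
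$$g_1:=K(b,\cdot)/K(b,b)\quad\text{satisfies}\quad0\le g_1\le1-c_1.$$

Put $\delta=c_0r_n$ and $a=b+\zeta\delta e_d$. The constant $c_0$ is small enough that an array of gap $\delta$ and base $\{x_d=o_d\}$ fits in $V$. The constants $H$ and $\zeta\in(0,1)$ are chosen below.

Let $P_+$ consist of such an array, with point sites and mass $1-c_1/4$, and an atom of mass $c_1/4$ at $a$. The light sites have total $P_+$-mass $\beta_+=(1-c_1/4)\beta$. Let $P_-$ spread mass $\beta_-=\beta_+(1+\theta)/2$ evenly over the light sites, and put the rest at $b$. The optimal label is negative at $b$ and positive on the rest of the support. Lemma 6 applies.

We need one auxiliary function. Given $\xi\in(0,1)$, choose a polynomial $Q$ such that $WQ\,|x-b|^4$ is within $\xi/2$ of $1$ on $V$, and put
$$G=WQ\,|x-a|^2|x-b|^2.$$
Then $G(a)=G(b)=0$, and $|G-1|\le\xi$ on $V$ for large $n$. The norms of $G$ and $x_dG$ are bounded in $n$.

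*Proof of (a).* The support falls into four groups: light sites, heavy sites, $b$ and $a$. On each group $\eta$ is constant, and the class masses of the groups do not depend on $n$. Choose scores $t_1,\dots,t_4$ for these groups that nearly minimize the balanced $\phi$-error.

Let $G'$ be the multiple of $W\cdot(x_d-o_d)(x_d-o_d-\delta)$ with $G'(b)=1$. The function
$$g=G\cdot\Big(t_1+(t_2-t_1)\frac{x_d-o_d}\delta\Big)+G'\cdot\Big(t_3+(t_4-t_3)\frac{x_d-b_d}{\zeta\delta}\Big)$$
has norm $O(1/r_n)$. On the support it is within $O(\xi)+o(1)$ of the chosen scores, and $\xi$ is arbitrary.

For the stated $\lambda$ we have $\lambda\|g\|^2\to0$ and $N_n\lambda\to\infty$. The bound (4) is distribution-free, and $g$ is uniformly bounded on the support, so (6) holds for $D_n$. Calibration is also distribution-free, and (a) follows.

*Proof of (b).* Work on the event of Lemma 6, together with the laws of large numbers used below. None of these depends on $\lambda$.

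Suppose that for some $\lambda$ the solution $f$ has regret less than $c$. If $c$ is small, (1) gives
$$f(a)>0\ge f(b),\qquad v(f)\le\frac{4c}{1-\theta}.\tag{9}$$
We derive a contradiction in each of two ranges of $\lambda$. The constants are chosen in the order $\xi,H,L,c_2,\zeta,c$.

*Case $\lambda\le c_2\delta^2$.* For $L>1$, let
$$g_2=G\cdot\big(1-L(x_d-o_d)/\delta\big).$$
This function is at most $2$ on $\tilde S$ and is nonnegative at the negative examples. On $\tilde S$ it is positive only at light sites, on stray edges, and on the first $1/L$ of edges from light to heavy sites. By Lemma 6(a),
$$2\hat{\mathbf E}[y(g_2)_+]\le(1+\xi)\Big(\theta\beta_++\frac{100\beta}H+50e^{-H/16}+\frac1L\Big)-(1-\xi)\beta_-+o(1).$$
We have $\beta_--\theta\beta_+=(1-\theta)\beta_+/2$. Taking $\xi$ small, and then $H$ and $L$ large, therefore gives $\hat{\mathbf E}[y(g_2)_+]\le-(1-\theta)\beta_+/8$.

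Take $\alpha,\gamma$ from Lemma 5 with $\epsilon=(1-\theta)\beta_+/10$. Then $\alpha$ is at least a constant times $H^{-4}$. By Lemma 6(b), the fraction of $\tilde S$ with $g_2>0$ and $f<-\gamma$ is at most
$$50e^{-H/16}+1/L+C\sqrt{v(f)}+o(1).$$
This is below $\alpha$ when $H$ and $L$ are large and $c$ is small. By (3), $\lambda|\langle f,g_2\rangle|\le CL\sqrt{c_2}$, which is at most $\gamma$ when $c_2$ is small. This contradicts Lemma 5.

*Case $\lambda>c_2\delta^2$.* Every positive point of $\tilde S$ lies in $V$ or at $a$, and $g_1(a)\to1$. Hence $0\le g_1\le2$ on $\tilde S$. Provided $H$ was chosen so that $\beta\le c_1/4$,
$$2\hat{\mathbf E}[yg_1]\le(1-c_1)+c_1/4-(1-\beta)+o(1)\le-c_1/2+o(1).$$

Take $\alpha',\gamma'$ from Lemma 5 with $\epsilon=c_1/5$. By (9), $|f(b)|\le C_K\|f\|\zeta\delta$. The second bound in (3) therefore gives
$$\lambda\langle f,g_1\rangle=\lambda f(b)/K(b,b)=O(\delta),$$
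uniformly in $\lambda$. The first bound in (3) gives $\|f\|\le C/(\sqrt{c_2}\,\delta)$. Thus $f(b)\ge-\gamma'$ when $\zeta$ is small, and the right side of (8) tends to zero.

Consequently $f\ge-\gamma'$ on all but a fraction $C\sqrt{v(f)}+o(1)$ of $\tilde S$. This fraction is below $\alpha'$ when $c$ is small, which again contradicts Lemma 5. □

## 7. Conclusion

The AM-consistency theory for class balancing carries over to SMOTE only in part. For smooth kernels in dimension $d\ge4$ and $\lambda_n\to0$, universal consistency holds exactly when $\lambda_n$ stays above a constant multiple of $(k/n)^{2/(d-1)}$. On spherical data, weaker regularization can remove the effect of SMOTE altogether, and in the worst case tuning does not close the gap to balancing.

Our counterexamples are singular with respect to Lebesgue measure and use nonlinear kernels, so they do not conflict with the experiments of Menon et al. (2013). We have not determined the behavior on the sphere at the critical order $\lambda_n\asymp r_n^4$, or the universal threshold for rough kernels such as the Laplace kernel.
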